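# A Short Proof that Strategic Risk Aversion Induces Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who hedge against their partners' deviations can end up collaborating better. Qu, Zhang, Lanzetti, and Mazumdar proved this for quadratic aggregative games: the risk-averse quantal response equilibrium with finite utilities is unique and Gaussian, and its expected shared reward strictly increases with each player's risk aversion. Their proof uses entropic duality, calculus in Wasserstein space, and block-matrix inversion. We prove the full theorem, with player-dependent parameters and the same range of risk aversion, using none of these tools. One elementary identity, applied first to a player and then to that player's adversary, reduces the game to scalar linear equations. We also give a short proof of their companion theorem on free-riding, with a smaller constant, and show that free-riding vanishes exactly above a finite level of risk aversion.

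## 1 Introduction

In many collaborative tasks, the reward is shared while effort is paid for privately. Each agent is then tempted to leave the work to others, and a policy that does so can fail with a new partner. *Strategic risk aversion* addresses this by having each agent plan against an adversary who may perturb the partners' strategies at a price. Together with entropy regularization, it leads to the risk-averse quantal response equilibrium (RQE) of Mazumdar, Panaganti, and Shi [7].

Qu et al. [8] support this approach with two "free-lunch" theorems. The first, which is our main subject, says that risk aversion raises the shared reward in quadratic aggregative games. Its difficulty lies in finding the equilibrium: each player optimizes over all distributions on $\mathbb R^n$, against an adversary who also optimizes over distributions.

Our observation is that these two optimization problems are *the same problem*. Each minimizes the expectation of a convex quadratic plus a multiple of negative entropy. Such an objective equals the quadratic at the mean, plus a divergence from a Gaussian, plus a constant. Setting the divergence to zero leaves a problem about means alone.

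**Contributions:**

- **A short proof of increased collaboration (Theorems 4.1 and A.2):** We obtain existence, uniqueness, the closed form of the equilibrium, and strict monotonicity, in the full generality of [8, Theorem B.4]. Beyond elementary algebra, we use only that the KL divergence is nonnegative and vanishes exactly when its arguments agree.
- **A short proof of reduced free-riding (Theorem 4.4):** We subtract the two players' optimality conditions. This recovers [8, Theorem 4.4] with a constant independent of the number of actions, and also gives a threshold above which free-riding is zero.

## 2 Related Work

The closest work is [8], which contains the only earlier proofs of these theorems that we know of. Coordination through robustness has also been observed in other static and dynamic models [3, 6, 9]. In particular, Velasevic et al. [9] study deterministic adversaries with quadratic deviation penalties, the type of problem to which our proof reduces.

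Our ingredients are classical. The identity we use is the one behind the maximum-entropy property of Gaussians [2]. Normal logit equilibria in quadratic public goods games appear in Anderson et al. [1], and the separate roles of mean and variance under entropy regularization appear in Wang et al. [10]. The reduction of risk-sensitive Gaussian problems to deterministic games goes back to Jacobson [5] and Whittle [11]; see also Hansen and Sargent [4].

Qu et al. themselves compare a strategy with a Gaussian of the same mean, to prove uniqueness once best responses have been constructed [8, Lemma B.2(ii)]. We show that this comparison also constructs the best responses and solves the adversary's problem. Our last step, which solves linear equations in an eigenbasis, follows theirs.

For free-riding, we use the cancellation of payoffs between a player and their adversary that underlies the analyses in [7, 12] and [8, Appendix C]. Zhang and Mazumdar [12] prove uniqueness of RQE at large risk aversion for two other pairs of regularizers. For the pair considered here, the uniqueness condition of [8, Theorem C.4] contains a factor that decays exponentially in the risk aversion, so it does not cover that regime.

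## 3 Problem Setup

We use the model of [8]. There are $N\ge2$ players, and player $i$ receives
$$u_i(a_i,a_{-i})=R(a_1,\dots,a_N)-c_i(a_i),$$
where $R$ is a shared reward and $c_i$ a private cost. Given a mixed strategy $x_i$ and a joint law $p$ for the others' actions, let $U_i(x_i,p)$ be the expectation of $u_i$ under $x_i\otimes p$. We write $x_{-i}$ for the product of the others' strategies, and identify a pure action with its point mass.

**Risk aversion.** For $\tau_i>0$, let
$$U_i^{\tau_i}(x_i,x_{-i})=\inf_p\Big\{U_i(x_i,p)+\frac1{\tau_i}\mathrm{KL}(p,x_{-i})\Big\}.$$

**Entropy regularization.** For $\epsilon_i>0$, player $i$ maximizes
$$U_i^{\tau_i,\epsilon_i}(x_i,x_{-i})=U_i^{\tau_i}(x_i,x_{-i})-\epsilon_i\mathcal H(x_i).$$
The negative entropy is $\mathcal H(\mu)=\int g\log g$ if $\mu$ has density $g$, and $+\infty$ if it has no density. On finite sets the integral is a sum.

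For Euclidean actions, let $\mathcal P_2$ denote the laws with finite second moment. As in [8, Appendix B.1], the adversary $p$ ranges over $\mathcal P_2$, and a strategy outside $\mathcal P_2$ has utility $-\infty$.

**Definition 3.1 (RQE [7]).** A profile $(x_1,\dots,x_N)$ is an *RQE* if each $x_i$ maximizes $U_i^{\tau_i,\epsilon_i}(\cdot,x_{-i})$. We call it *nondegenerate* if all $N$ of these maxima are finite.

## 4 The "Free-Lunch" Theorems Revisited

We state the two results here and explain why they hold. Complete proofs are in Appendix A.

### 4.1 Strategic Risk Aversion Discounts the Cost of Effort

Let actions lie in $\mathbb R^n$, and let
$$R(a_1,\dots,a_N)=\frac12\Big\langle\sum_ia_i,\,H\sum_ia_i\Big\rangle+\Big\langle h,\sum_ia_i\Big\rangle,\qquad c_i(a_i)=\frac{\rho_i}2\|a_i\|^2,\tag{1}$$
where $H$ is symmetric negative definite, $h\ne0$, and $\rho_i>0$.

**Theorem 4.1 (shared reward grows with risk aversion; [8, Theorem 4.1]).** *Suppose the players have common parameters $\rho,\epsilon,\tau$, with*
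$$0<\tau<\bar\tau:=\frac{\rho+\lambda_{\max}(-H)}{(N-1)\,\epsilon\,\lambda_{\max}(-H)}.$$
*Then game (1) has exactly one nondegenerate RQE. Its expected shared reward $J(\tau)$ is strictly increasing on $(0,\bar\tau)$.*

Theorem A.2 gives the version with player-dependent parameters. The proof has a simple reading. Entropy fixes the shape of each strategy, so only the means respond to risk aversion. The adversary shifts the partners' means so as to magnify the team's shortfall from its target. The player then acts as if effort in the $k$th eigendirection of $H$ had cost coefficient $\rho_i(1-\theta_{ik})$, where the discount $\theta_{ik}$ is proportional to $\tau_i$. Cheaper effort reduces the shortfall.

Table 1 lists the parts of the original argument that this removes.

| Task | Proof in [8] | Proof here |
|---|---|---|
| Solve the adversary's problem | Entropic duality extended by truncation, regularity of a log-moment generating function, and Gaussian tilting (Lemma B.1) | Lemma A.1 |
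| Solve the player's problem | Wasserstein subgradients, lower semicontinuity, displacement convexity, and an external optimality theorem (Lemma B.1) | Lemma A.1 again |
| Derive equations for the means | A surrogate game, Kronecker blocks, and the Woodbury identity (Lemma B.2, Proposition B.3) | Cauchy–Schwarz and a one-variable minimization |

*Table 1: Ingredients of the two proofs.*

**Example 4.2.** Take $N$ identical players with scalar actions and $R=-\frac12(b-\sum_ia_i)^2$, where $b\neq0$. Then $\theta=\tau/\bar\tau$, and equation (7) below gives each player the mean effort $m=b/(N+\rho(1-\theta))$. Up to a constant, a player's expected payoff is $-\frac12(b-Nm)^2-\frac\rho2m^2$, which peaks at $m=b/(N+\rho/N)$. Thus $\tau=(1-1/N)\bar\tau$ produces exactly the socially best mean effort.

### 4.2 Strategic Risk Aversion Eliminates Free-riding

Now consider two players with the same finite action set $\mathcal A$, cost $c$, and parameters $\tau,\epsilon$. The shared reward is a symmetric matrix $R$. For a vector or matrix, $\operatorname{osc}$ denotes its largest entry minus its smallest.

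**Definition 4.3 (free-riding [8]).** The *degree of free-riding* of an RQE $(x,y)$ is $|\langle c,x-y\rangle|$.

**Theorem 4.4 (free-riding vanishes with risk aversion).** *Let $C=\operatorname{osc}(R)\operatorname{osc}(c)^2/(2\epsilon^2)$ and $\bar v=\operatorname{osc}(R)+\operatorname{osc}(c)$.*

*(i) If $\delta>0$ and $\tau>C/\delta^2$, every RQE has degree of free-riding less than $\delta$.*

*(ii) If $\tau>|\mathcal A|\,e^{\bar v/\epsilon}/(8\epsilon)$, every RQE has $x=y$, and hence no free-riding.*

Part (i) implies [8, Theorems 4.4 and B.9], whose constant $2(\epsilon\log|\mathcal A|+\bar v)\operatorname{osc}(c)^2/\epsilon^2$ is at least $4C$. That proof compares both players with an auxiliary security strategy and needs a uniform lower bound on equilibrium probabilities. Our proof of (i) compares the players with each other and needs neither. Part (ii) shows that the threshold observed in [8, Example 4.5] exists in every game of this class.

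## 5 Conclusion

In quadratic collaborative games, a risk-averse player and their adversary face the same entropy-regularized problem. Solving it once determines the equilibrium and shows that risk aversion acts as a discount on effort. In finite symmetric games, the difference of the players' optimality conditions bounds free-riding and eventually rules it out.

## A Proofs for Section 4

We use two textbook facts [2]. Gibbs' inequality states that $\mathrm{KL}(\mu,\nu)\ge0$, with equality if and only if $\mu=\nu$. Pinsker's inequality, needed only for Theorem 4.4, states that $\mathrm{KL}(\mu,\nu)\ge\frac12\|\mu-\nu\|_1^2$.

### A.1 Proof of Theorem 4.1

#### A.1.1 Preliminaries

For $\mu\in\mathcal P_2$, any vector $m$, and $\Sigma\succ0$, inserting the Gaussian density into the definition of KL gives
$$\mathrm{KL}\big(\mu,\mathcal N(m,\Sigma)\big)=\mathcal H(\mu)+\tfrac12\mathbb E_{a\sim\mu}\langle a-m,\Sigma^{-1}(a-m)\rangle+\tfrac12\log\det(2\pi\Sigma).\tag{2}$$
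Both sides may be $+\infty$. In particular, $\mathcal H(\mu)>-\infty$.

**Lemma A.1 (separating mean and shape).** *Let $f$ be a quadratic polynomial with Hessian $Q\succ0$, and let $\eta>0$. There is a constant $\kappa$, depending only on $Q$ and $\eta$, such that every $\mu\in\mathcal P_2$ with mean $m$ satisfies*
$$\mathbb E_\mu f+\eta\mathcal H(\mu)=f(m)+\eta\,\mathrm{KL}\big(\mu,\mathcal N(m,\eta Q^{-1})\big)+\kappa.$$
*Consequently, the minimum of the left side over $\mathcal P_2$ is $\min f+\kappa$.*

*Proof.* Expanding around the mean gives $\mathbb E_\mu f=f(m)+\frac12\mathbb E_\mu\langle a-m,Q(a-m)\rangle$. Now apply (2) with $\Sigma=\eta Q^{-1}$. By Gibbs' inequality, the minimum is attained at $\mathcal N(\arg\min f,\eta Q^{-1})$. ∎

#### A.1.2 The general theorem

The following statement covers [8, Proposition B.3 and Theorem B.4].

**Theorem A.2 (player-dependent parameters).** *In game (1), fix $\epsilon_1,\dots,\epsilon_N>0$ and define*
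$$\Sigma_i=\epsilon_i(\rho_iI-H)^{-1},\qquad\bar\tau_i=\frac1{\lambda_{\max}\big(-H\sum_{j\ne i}\Sigma_j\big)},\qquad\mathcal T=\prod_{i=1}^N(0,\bar\tau_i).$$
*For each $\tau\in\mathcal T$ there is exactly one nondegenerate RQE. It is $x_i=\mathcal N(m_i,\Sigma_i)$, with means given by (7) and (8) below. Its expected shared reward satisfies $J(\tau')>J(\tau)$ whenever $\tau,\tau'\in\mathcal T$ are distinct and $\tau_i'\ge\tau_i$ for all $i$.*

*Proof.* Write vectors in an orthonormal eigenbasis of $-H$, with eigenvalues $\lambda_k>0$, and let $b=-H^{-1}h\ne0$. After dropping an additive constant, which affects none of the claims,
$$R=-\frac12\sum_k\lambda_k\Big(b_k-\sum_ja_{jk}\Big)^2.$$
Each $\Sigma_i$ is diagonal, with entries $\sigma_{ik}=\epsilon_i/(\rho_i+\lambda_k)$. The condition $\tau\in\mathcal T$ says exactly that
$$\theta_{ik}:=\tau_i\lambda_k\sum_{j\ne i}\sigma_{jk}\in(0,1)\qquad\text{for all }i,k.$$
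Below, "const" denotes a finite number that may depend on the parameters but not on any action or strategy.

**Step 1: The player.** Let all strategies lie in $\mathcal P_2$, as they must at a nondegenerate RQE, and let $m_i$ be the mean of $x_i$. For every $p\in\mathcal P_2$, the quadratic $a_i\mapsto-U_i(a_i,p)$ has the same Hessian $\rho_iI-H$. Lemma A.1 with $\eta=\epsilon_i$ therefore gives
$$U_i(x_i,p)-\epsilon_i\mathcal H(x_i)=U_i(m_i,p)-\epsilon_i\mathrm{KL}\big(x_i,\mathcal N(m_i,\Sigma_i)\big)+\text{const}.$$
Adding $\mathrm{KL}(p,x_{-i})/\tau_i$ and taking the infimum over $p$ yields
$$U_i^{\tau_i,\epsilon_i}(x_i,x_{-i})=U_i^{\tau_i}(m_i,x_{-i})-\epsilon_i\mathrm{KL}\big(x_i,\mathcal N(m_i,\Sigma_i)\big)+\text{const}.\tag{3}$$
No expression $\infty-\infty$ arises: we may restrict to those $p$ with finite penalty, and $p=x_{-i}$ is one of them.

Whatever the mean, the divergence in (3) can be made zero, and only by the Gaussian. Hence a profile is a nondegenerate RQE if and only if, for every $i$,
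$$x_i=\mathcal N(m_i,\Sigma_i)\quad\text{and}\quad m_i\text{ maximizes }U_i^{\tau_i}(\cdot,x_{-i})\text{ over }\mathbb R^n\text{ with finite value.}\tag{4}$$

**Step 2: The adversary.** Fix $i$ and arbitrary vectors $m_1,\dots,m_N$, and let $x_j=\mathcal N(m_j,\Sigma_j)$ for $j\ne i$. Let $z=b-\sum_{j=1}^Nm_j$ be the shortfall. Describe the adversary's actions by $d_j=m_j-a_j$, and put $t=\sum_{j\ne i}d_j$. By (2), the adversary's objective is
$$U_i(m_i,p)+\frac1{\tau_i}\mathrm{KL}(p,x_{-i})=-c_i(m_i)+\mathbb E_pf+\frac1{\tau_i}\mathcal H(p)+\text{const},$$
where
$$f(a_{-i})=\frac12\sum_k\big[P_k-\lambda_k(z_k+t_k)^2\big],\qquad P_k=\sum_{j\ne i}\frac{d_{jk}^2}{\tau_i\sigma_{jk}}.$$
Cauchy–Schwarz gives
$$\lambda_kt_k^2\le\theta_{ik}P_k,\tag{5}$$
and equality is attained for any prescribed $t_k$ by taking $d_{jk}$ proportional to $\sigma_{jk}$.

The part of $f$ of degree two in $d$ is $\frac12\sum_k(P_k-\lambda_kt_k^2)$, which by (5) is at least $\frac12\sum_k(1-\theta_{ik})P_k$. So the Hessian of $f$ is positive definite and independent of the means. Using (5) and its equality case,
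$$\min f=\sum_k\frac{\lambda_k}2\min_{t_k\in\mathbb R}\Big[\frac{t_k^2}{\theta_{ik}}-(z_k+t_k)^2\Big]=-\sum_k\frac{\lambda_kz_k^2}{2(1-\theta_{ik})},$$
with the minimum at $t_k=\theta_{ik}z_k/(1-\theta_{ik})$. Lemma A.1 with $\eta=1/\tau_i$ now gives
$$U_i^{\tau_i}(m_i,x_{-i})=-\frac12\sum_k\Big[\rho_im_{ik}^2+\frac{\lambda_kz_k^2}{1-\theta_{ik}}\Big]+\text{const}.\tag{6}$$

**Step 3: The equilibrium.** Since $z=b-\sum_jm_j$, expression (6) is a finite, strictly concave quadratic in $m_i$. The condition on the means in (4) is thus equivalent to the first-order conditions
$$\rho_i(1-\theta_{ik})\,m_{ik}=\lambda_kz_k\qquad\text{for all }i,k.\tag{7}$$
Together with $\sum_im_{ik}=b_k-z_k$, these equations have exactly one solution, determined by
$$z_k=b_k\Big(1+\sum_i\frac{\lambda_k}{\rho_i(1-\theta_{ik})}\Big)^{-1}.\tag{8}$$
This proves existence and uniqueness. The players randomize independently, so
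$$J(\tau)=-\frac12\sum_k\lambda_k\Big(z_k^2+\sum_i\sigma_{ik}\Big).$$
The variances $\sigma_{ik}$ do not depend on $\tau$. Raising any $\tau_i$ raises $\theta_{ik}$ for every $k$. By (8), this strictly lowers $z_k^2$ when $b_k\ne0$, and leaves $z_k=0$ otherwise. Since $b\ne0$, $J$ strictly increases. ∎

*Proof of Theorem 4.1.* With common parameters,
$$\frac1{\bar\tau_i}=\max_k\frac{(N-1)\epsilon\lambda_k}{\rho+\lambda_k}=\frac1{\bar\tau},$$
because $\lambda/(\rho+\lambda)$ is increasing in $\lambda$. Apply Theorem A.2 to $(\tau,\dots,\tau)$. ∎

### A.2 Proof of Theorem 4.4

Logarithms of vectors are taken entrywise, and $v\equiv w$ means that $v-w$ is a constant vector. For positive probability vectors, let
$$D(x,y)=\langle x-y,\log x-\log y\rangle=\mathrm{KL}(x,y)+\mathrm{KL}(y,x).$$
Pinsker's inequality gives $D(x,y)\ge\|x-y\|_1^2$. Centering a vector $v$ at the midpoint of its range gives, as in [8, Lemma B.8],
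$$|\langle v,x-y\rangle|\le\tfrac12\operatorname{osc}(v)\|x-y\|_1.\tag{9}$$

*Proof.* **Step 1: Optimality conditions.** Let $(x,y)$ be an RQE. For a strategy $w$ of player 1, define the probability vector $p_w(a)=y(a)e^{-\tau(Rw)(a)}/Z(w)$, where $Z(w)$ is the normalizing constant. Every probability vector $r$ satisfies
$$\langle w,Rr\rangle+\tfrac1\tau\mathrm{KL}(r,y)=\tfrac1\tau\mathrm{KL}(r,p_w)-\tfrac1\tau\log Z(w).$$
So $x$ maximizes $-\frac1\tau\log Z(w)-\langle c,w\rangle-\epsilon\mathcal H(w)$. The first term is smooth, with gradient $Rp_w$. Since $-s\log s$ has slope $+\infty$ at zero, $x$ has full support, and the same holds for $y$. Let $p=p_x$, and let $q$ be its counterpart for player 2. The Lagrange conditions and the definitions of $p$ and $q$ read
$$\begin{aligned}\epsilon\log x&\equiv Rp-c,&\qquad\log p&\equiv\log y-\tau Rx,\\ \epsilon\log y&\equiv Rq-c,&\log q&\equiv\log x-\tau Ry.\end{aligned}\tag{10}$$

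**Step 2: Subtraction.** With $\ell=\log x-\log y$, the difference of the two rows is
$$\epsilon\ell\equiv R(p-q),\qquad\log p-\log q\equiv-\ell-\tau R(x-y).$$
Take the inner product of the second relation with $p-q$. Constant vectors are orthogonal to $p-q$ and $x-y$, so the first relation and the symmetry of $R$ give
$$D(p,q)+\tau\epsilon D(x,y)=-\langle p-q,\ell\rangle=\frac{2\langle p,Rq\rangle-\langle p,Rp\rangle-\langle q,Rq\rangle}{\epsilon}.\tag{11}$$
The right side is at most $2\operatorname{osc}(R)/\epsilon$. Hence $\|x-y\|_1^2\le2\operatorname{osc}(R)/(\tau\epsilon^2)$, and (9) yields $\langle c,x-y\rangle^2\le C/\tau$. This proves (i).

**Step 3: Exact vanishing.** By (10), all entries of $x$ and $y$ are at least $\beta=e^{-\bar v/\epsilon}/|\mathcal A|$, since $Rp-c$ and $Rq-c$ have oscillation at most $\bar v$. This is the bound of [8, Lemma B.6]. The mean value theorem then gives
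$$D(x,y)\ge\beta\sum_a\ell(a)^2\ge\tfrac\beta2\operatorname{osc}(\ell)^2.$$
On the other hand, the first equality in (11), together with (9) and Pinsker's inequality, gives
$$\tau\epsilon D(x,y)\le\tfrac12\operatorname{osc}(\ell)\|p-q\|_1-\|p-q\|_1^2\le\tfrac1{16}\operatorname{osc}(\ell)^2.$$
If $8\tau\epsilon\beta>1$, these bounds force $\operatorname{osc}(\ell)=0$. Then $x$ and $y$ are proportional probability vectors, so $x=y$. This proves (ii). ∎

## B Limitations

Lemma A.1 is specific to quadratic payoffs. As in [8], uniqueness in Theorem A.2 is among nondegenerate equilibria. The threshold in Theorem 4.4(ii) is exponential in $1/\epsilon$, and we do not claim that it is sharp.
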